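# The Heavy-Traffic Price of Exhaustive Service in Multi-robot Scheduling Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a robot must empty its queue before leaving it. There are $M$ robots and $N>M$ locations, with at most one robot per location, one-slot service and travel times, and independent Bernoulli arrivals whose rates may differ. We let the discount factor tend to one and then the load tend to capacity. In this limit, the supremum over $M$ and the arrival rates of the ratio between the best exhaustive cost and the optimal cost is exactly $(2N-1)/3$. The upper bound comes from a randomized routing rule that spreads the backlog uniformly over a simplex. The lower bound uses $N-1$ robots and unequal rates, and it holds for every exhaustive policy, including those that idle or use the whole history. Thus exhaustive service, which has been asserted to be optimal in this model, can lose a factor linear in the fleet size.

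## I. INTRODUCTION

A robot that serves spatially distributed tasks must decide when to leave a location and where to go next. Exhaustive service settles the first question by allowing a departure only when the local queue is empty. This simplifies both analysis and learning. Our goal is to determine what it costs.

For one server, exhaustive service is optimal under broad conditions. Hofri and Ross [3] proved this for two queues with setup times, and Liu, Nain and Towsley [4] treated general polling systems. Heavy-traffic limits for one server are given in [5]. Much less is known for independently moving servers, where waiting times are usually approximated [6].

Merati and Castañón [1] formulated the multi-robot model used here and proposed the Exhaustive-Serve-Longest (ESL) policy for equal arrival rates. Their Proposition 1, which does not assume equal rates, asserts that leaving a nonempty location is strictly suboptimal. The actor-critic method of [2] relies on this assertion and searches only among exhaustive policies. However, the coupling in [1] makes any other robot that visits the abandoned location stop at a prescribed level. It does not cover policies in which that robot empties the location.

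The closest earlier phenomenon is deterministic. With $N-1$ robots, the fluid dynamics of exhaustive service form the switched arrival system of Chase, Serrano and Ramadge [7]. For $N\ge3$ this system is chaotic and has a uniform invariant measure [8], and chaos control can lower its operating cost [9]. Those results concern fluid models with constant total content. They do not bound the stochastic backlog, or determine whether an exhaustive controller can suppress the chaos by idling.

In this work, we fix $N$, let the discount factor tend to one, and then let the spare capacity $\varepsilon$ tend to zero. Let $\sigma^2$ be the limiting variance of the number of arrivals per slot. Measuring mean backlog in units of $\sigma^2/(2\varepsilon)$, we prove the following limiting bounds.

- Every policy costs at least $3$.
- For every $M<N$, some exhaustive policy costs at most $2N-1$.
- For $M=N-1$, every exhaustive policy costs at least $2N-1$.
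- For $M=N-1$ and suitable rates, unrestricted policies come arbitrarily close to $3$.

Hence Proposition 1 of [1] is false. Neither ESL nor any other exhaustive policy has an approximation guarantee that is uniform in the fleet size and the arrival rates.

Several tools are borrowed. The routing rule uses a coupling of Broman et al. [10] and a matching argument in the spirit of Feder and Mihail [11]. Its analysis adapts Nash's entropy–moment argument [12] and the monotone quadratic forms of Wojtkowski [13]. The lower bound is related to the use of entropy to identify zero-noise limits [14].

## II. Problem Formulation

### A. System description

We use the model of [1] with $1\le M<N$. In each slot, a robot serves one task, idles, or travels to another location. No two robots share a location. At the end of the slot, location $k$ receives $a_k\sim\mathrm{Bernoulli}(p_k)$ tasks, independently of everything else.

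A policy is **exhaustive** if every robot at a nonempty location serves. Robots at empty locations may take any feasible action. Policies may be randomized and history dependent.

Fix $\bar p\in(0,1)^N$ with $\sum_k\bar p_k=M$, and set
$$p_k=(1-\varepsilon/M)\bar p_k,\qquad q_k=1-p_k,\qquad \bar q_k=1-\bar p_k,\qquad \sigma^2=\sum_k\bar p_k\bar q_k .$$
Thus $\sum_kp_k=M-\varepsilon$. Throughout, $\varepsilon>0$ is small and $|y|=\sum_ky_k$. Positive constants $C,c$ depend only on $N$ and $\bar p$.

### B. State dynamics

We observe the system after the services and moves of a slot, but before its arrivals. The state is $\zeta=(y,S)$, where $y$ lists the queue lengths and $S$ is the set of occupied locations. One step leads to $\zeta'=(y',S')$ with
$$y'=y+a-\mathbf 1_K,\qquad K\subseteq S\cap S',\qquad |S'|=M,$$
where $K$ is the set of locations served. Let $Y=|y|$, and let $R=M-|K|$ be the number of *lost slots*. Then
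$$Y'-Y=|a|-M+R. \tag{1}$$

Exhaustive service means $K=\{k\in S:y_k+a_k>0\}$, with any $S'\supseteq K$ allowed. In that case an occupied coordinate of $y$ never increases, and a location is empty when it is vacated.

We write $v_S=\bar p-\mathbf 1_S$ for the limiting drift. Its coordinates are nonzero and sum to zero.

### C. Performance criterion

Fix an initial state. Let $V^*_\beta$ be the infimum, over all policies, of the expected $\beta$-discounted total queue length. Let $V^{\rm ex}_\beta$ be the infimum over exhaustive policies. Define
$$J^*=\limsup_{\beta\uparrow1}(1-\beta)V^*_\beta,\qquad J^{\rm ex}=\limsup_{\beta\uparrow1}(1-\beta)V^{\rm ex}_\beta .$$
Our lower bounds hold for the lower limits in $\beta$, and our upper bounds control the long-run average cost of a single policy. The heavy-traffic results therefore also hold for optimal average cost.

A **regime** is a stationary Markov chain $(\zeta_t)$ with $\mathbb EY<\infty$, generated by a randomized rule that depends on $(\zeta,a)$. In a regime, every integrable increment $\varphi(\zeta')-\varphi(\zeta)$ has mean zero. We call this *testing with $\varphi$*.

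**Lemma 1.**

(a) *If $\liminf_{\beta\uparrow1}(1-\beta)V^*_\beta$ is finite, it is at least $\mathbb EY$ for some regime. The same holds for $V_\beta^{\rm ex}$ and exhaustive regimes.*

(b) *Every regime satisfies $\mathbb ER=\varepsilon$, $\mathbb P(k\notin S)\ge q_k-\varepsilon$, and*
$$\varepsilon\,\mathbb EY=\mathbb E[YR]+\sigma^2/2+O(\varepsilon). \tag{2}$$

(c) *Every exhaustive regime satisfies $\mathbb P(y_k\le r)\le C(r+1)\varepsilon$ for all integers $r\ge0$.*

*Proof.* (a) Take the normalized discounted occupation measures of $(\zeta,a,\zeta')$ under nearly optimal policies, along a sequence attaining the lower limit. Their first moments are bounded, so they are tight. In any limit, $\zeta$ and $\zeta'$ have the same law and $a$ is independent of $\zeta$. This defines a regime, and Fatou's lemma gives the bound.

(b) Testing with $Y$ and $Y^2$ gives $\mathbb ER=\varepsilon$ and (2). Testing with $y_k$ gives $\mathbb P(k\in S)\ge p_k$. These probabilities sum to $M$, so each exceeds $p_k$ by at most $\varepsilon$.

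(c) Test with $(r+1-y_k)^+(2\cdot\mathbf 1\{k\in S\}-1)$. When $R=0$ this function does not decrease. It increases by one if also $y_k\le r$ and $a_k=\mathbf 1\{k\notin S\}$. When $R>0$, an event of probability at most $\varepsilon$, it changes by at most $2(r+1)$. ∎

## III. Exhaustive Service and Balanced Routing

By (2), the cost is determined by $\mathbb E[YR]$. This section bounds that quantity for all policies, then for one exhaustive policy, and finally for all exhaustive policies when $M=N-1$.

**Proposition 2.** *For every $M<N$ and $\bar p$, we have $\varepsilon J^*\ge3\sigma^2/2-C\varepsilon$.*

*Proof.* The unattended backlog $\sum_{k\notin S}y_k$ has increment at least $\sum_{k\notin S}a_k-(Y+N)R$. Testing with it gives
$$\mathbb E[YR]\ge\sum_kp_k\mathbb P(k\notin S)-N\varepsilon\ge\sigma^2-C\varepsilon .$$
Now apply Lemma 1. ∎

### A. An exhaustive policy for any number of robots

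There is a law $\pi$ on the $M$-subsets of locations with $\pi(k\in S)=\bar p_k$ and $\pi(S)\propto\prod_{k\in S}w_k$ for positive weights $w_k$ [15].

Consider independent Bernoulli variables with parameters in $(0,1)$. By [10, Lemma 2.2], their success sets conditioned to have sizes $M-1$ and $M$ can be coupled by adding one element, and each missing element is added with positive probability. Apply this to the locations other than $i$, and multiply the joint law by $\bar p_i\bar q_i$. We obtain numbers $\gamma_i(S,S')$, positive exactly when $S'=S-i+j$ with $i\in S$ and $j\notin S$, such that
$$\sum_{S'}\gamma_i(S,S')=\bar q_i\pi(S)\quad(i\in S),\qquad \sum_S\gamma_i(S,S')=\bar p_i\pi(S')\quad(i\notin S'). \tag{3}$$
For a state $\zeta=(y,S)$, write $\pi(\zeta)=\pi(S)$.

**Lemma 3.** *There is an exhaustive policy, called **balanced routing**, whose kernel $P$ satisfies*
$$\sum_\zeta\pi(\zeta)P(\zeta,\zeta')\le\pi(\zeta')\bigl(1+C\varepsilon\,\mathbf 1\{\min_k y'_k=0\}\bigr). \tag{4}$$
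*If the robot at $i$ finds no task and $i$ is the only zero of $y'$, the policy selects $S'$ with probability $\gamma_i(S,S')/(\bar q_i\pi(S))$.*

*Proof.* The zero set $O$ of $y'$ and the served set $K$ are known when the robots choose their destinations. We choose $S'$ according to a law $r_O(K,\cdot)$.

Fix $y'$, $S$ and $K$ with $K\subseteq S\subseteq K\cup O$. Sum over $y$ the probability of the arrivals that produce $y'$ and $K$. Coordinate $k$ contributes $q_k$ if $k\in O\setminus K$, and $p_k+q_k=1$ otherwise. Define
$$\omega_O(K)=\pi\{S:K\subseteq S\subseteq K\cup O\}\prod_{k\in O\setminus K}\bar q_k .$$
Since $q_k\le(1+C\varepsilon)\bar q_k$, it suffices to achieve $\sum_K\omega_O(K)r_O(K,S')\le\pi(S')$. By the weighted form of Hall's theorem, this is possible if $\omega_O(\varphi)\le\pi(\varphi)$ for every nonnegative increasing set function $\varphi$.

Put $T_k\varphi(S)=\bar q_k\varphi(S\setminus\{k\})+\mathbf 1\{k\in S\}\varphi(S)$. Expanding the product shows that $\omega_O(\varphi)=\pi(\prod_{k\in O}T_k\varphi)$. Each $T_k$ preserves nonnegative increasing functions. For such functions, (3) gives
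$$\sum_{S\ni k}\bar q_k\pi(S)\varphi(S-k)\le\sum_{S'\not\ni k}\bar p_k\pi(S')\varphi(S'),$$
which is equivalent to $\pi(T_k\varphi)\le\pi(\varphi)$. Iterating proves Hall's condition. For $O=\{i\}$, the stated choice works by (3). ∎

The next estimate is proved in Appendix A.

**Lemma 4.** *Under balanced routing, the upper long-run average of $\mathbb EY_t$ equals $\mathbb EY$ for a regime with kernel $P$ and $\mathbb EY^2\le C\varepsilon^{-2}$. If $\mu$ is its stationary law and $f=\sqrt{\mu/\pi}$, then*
$$\sum_{\zeta,\zeta'}\pi(\zeta)P(\zeta,\zeta')\bigl(f(\zeta)-f(\zeta')\bigr)^2+\sum_{k,y,S}\bigl(f(y+e_k,S)-f(y,S)\bigr)^2\le C\varepsilon^2. \tag{5}$$

**Proposition 5.** *For every $M<N$ and $\bar p$,*
$$\limsup_{\varepsilon\downarrow0}\varepsilon J^{\rm ex}\le(2N-1)\sigma^2/2 .$$

*Proof.* We work in the regimes of Lemma 4 and pass to subsequences as needed.

**(A) A limiting density.** Let $F_S^\varepsilon$ be the multilinear interpolation of $\varepsilon y\mapsto\varepsilon^{-N/2}f(y,S)$. By (5), these functions are bounded in $H^1(\mathbb R_+^N)$. They converge weakly to functions $F_S\ge0$. By compactness of the Sobolev and trace embeddings, both the functions and their boundary traces converge in $L^2$ on bounded sets.

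By (5), piecewise constant interpolation differs from $F_S^\varepsilon$ in $L^2$ by $O(\varepsilon)$ in the interior and $O(\sqrt\varepsilon)$ on the faces. Lattice sums therefore converge to the corresponding integrals. The second moment bound gives $\sum_S\pi(S)\int F_S^2=1$.

Testing with smooth functions of $\varepsilon y$ supported in the open orthant gives $v_S\cdot\nabla F_S^2=0$. Thus $F_S$ is constant on almost every chord of the orthant parallel to $v_S$.

If $i$ is the only zero of $y$ and $\gamma_i(S,S')>0$, then $P((y,S),(y,S'))\ge c$. By (5), the rescaled functions for $S$ and $S'$ differ by $O(\sqrt\varepsilon)$ in $L^2$ on compact subsets of the open face $z_i=0$. The pairs with $\gamma_i>0$ form a connected graph on the $M$-subsets. Hence all the $F_S$ have the same trace.

**(B) The density depends only on $|z|$.** The gradient $\xi^S=\nabla F_S$ is also constant on almost every chord. Since $v_S$ is transverse to every face, this defines $\xi^S$ almost everywhere on the faces. On face $i$, the components $\xi_j=\xi_j^S$ with $j\ne i$ are derivatives of the common trace, so they do not depend on $S$.

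Define $G_S=\sum_kv_{S,k}(\xi_k^S)^2$. For $S'=S-i+j$, subtracting the identities $v_S\cdot\xi^S=0$ and $v_{S'}\cdot\xi^{S'}=0$ on face $i$ gives
$$\xi_j=\bar p_i\xi_i^{S'}+\bar q_i\xi_i^S,\qquad\text{and hence}\qquad G_{S'}-G_S=\bar p_i\bar q_i(\xi_i^{S'}-\xi_i^S)^2. \tag{6}$$

For $A>0$, the bounded function $u_S=\arctan(G_S)\mathbf 1\{|z|\le A\}$ is constant on chords. Its net flux through the boundary therefore vanishes: $\sum_iv_{S,i}\int_{z_i=0}u_S=0$. Multiplying by $\pi(S)$, summing, and using (3) yields
$$\sum_{i,S,S'}\gamma_i(S,S')\int_{z_i=0}(u_{S'}-u_S)=0 .$$
Every integrand is nonnegative by (6), and $A$ is arbitrary. So $\xi_i^S=\xi_i^{S'}=\xi_j$ almost everywhere on face $i$. By connectivity, all components of $\xi^S$ agree on the faces, and hence on the chords. Therefore $F_S(z)=F(|z|)$, with the same $F$ for every $S$.

**(C) The cost.** For continuous $g:[0,\infty)\to[0,1]$ with compact support,
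$$\mathbb E[YR\,g(\varepsilon Y)]\to\sum_i\bar p_i\bar q_i\int_{z_i=0}|z|\,g(|z|)F(|z|)^2=(N-1)\sigma^2\int_{\mathbb R_+^N}g(|z|)F(|z|)^2 .$$
The equality holds because the volume element at level $|z|=s$ is $s^{N-2}ds/(N-2)!$ on a face and $s^{N-1}ds/(N-1)!$ in the orthant. The last integral is at most one.

Testing with $Y^3$ and using convexity gives $\mathbb E[Y^2R]\le\varepsilon\mathbb EY^2$. Hence $\mathbb E[YR;\,\varepsilon Y>A]\le C/A$. Thus $\limsup\mathbb E[YR]\le(N-1)\sigma^2$. The result follows from (2) and $J^{\rm ex}\le\mathbb EY+M$. ∎

### B. No exhaustive policy does better when $M=N-1$

Now let $M=N-1$, and call the unoccupied location the **hole** $h$. Then $\sum_k\bar q_k=1$, $\pi(S)=\bar q_h$, and the drift is $v_{h,k}=\mathbf 1\{h=k\}-\bar q_k$. An exhaustive policy can move the hole only to an empty location, but it may postpone a move by idling.

Take exhaustive regimes along a sequence $\varepsilon\downarrow0$ with $\varepsilon\mathbb EY$ bounded. By Lemma 1(b), the following measures have bounded masses and first moments, so they converge weakly along a subsequence:
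$$\mu_h=\lim\mathbb P(\varepsilon y\in\cdot\,,\ \text{hole at }h),\qquad \nu_{hi}=\lim\varepsilon^{-1}\mathbb P(\varepsilon y\in\cdot\,,\ \text{hole moves from }h\text{ to }i).$$
The measure $\nu_{hi}$ is supported on $z_i=0$. Appendix B proves that, whatever the policy, the scaled queue lengths at a move to $i$ carry no information about where the hole came from.

**Lemma 6.** *There are measures $\nu_i$ such that $\nu_{hi}=\bar q_h\nu_i$ for all $h\ne i$.*

**Proposition 7.** *If $M=N-1$, then for every $\bar p$,*
$$\lim_{\varepsilon\downarrow0}\varepsilon J^{\rm ex}=(2N-1)\sigma^2/2 .$$

*Proof.* By Proposition 5 and Lemma 1, it suffices to prove $\liminf\mathbb E[YR]\ge(N-1)\sigma^2$ along the subsequence above.

Test with $\varphi_h(\varepsilon y)$, where the $\varphi_h$ are smooth and compactly supported. The increment equals $\varepsilon\nabla\varphi_h\cdot(a-\mathbf 1_S)$, plus the jump due to any move of the hole, plus $O(\varepsilon^2+\varepsilon R)$. Dividing by $\varepsilon$ and taking limits gives
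$$\sum_h\int v_h\cdot\nabla\varphi_h\,d\mu_h+\sum_{h\ne i}\int(\varphi_i-\varphi_h)\,d\nu_{hi}=0. \tag{7}$$

Let $g=g(|z|)\in[0,1]$ be smooth and compactly supported, and note that $v_h\cdot\nabla g=0$. Put
$$\alpha=\sum_h\int g\,d\mu_h,\qquad b_{ik}=\int z_kg\,d\nu_i,\qquad B_k=\sum_ib_{ik}.$$
Taking every $\varphi_h$ equal to $z_kg$ in (7) gives $\int g\,d\mu_k=\alpha\bar q_k$. Taking one $\varphi_h$ equal to $z_kg$ and the others zero gives, by Lemma 6,
$$\alpha\bar q_hv_{h,k}+\bar p_hb_{hk}-\bar q_h(B_k-b_{hk})=0 .$$
Thus $b_{hk}=\bar q_h(B_k-\alpha v_{h,k})$. Since $b_{kk}=0$, we get $B_k=\alpha\bar p_k$, and then $b_{hk}=\alpha\bar q_h$ for $h\ne k$. Consequently
$$\liminf\mathbb E[YR]\ge\sum_{h\ne i}\int|z|g\,d\nu_{hi}=\sum_i\bar p_i\sum_kb_{ik}=\alpha(N-1)\sigma^2 .$$
Letting $g\uparrow1$ makes $\alpha\uparrow1$. ∎

## IV. Examples and Results

### A. A non-exhaustive policy

For $N\ge3$, $M=N-1$ and small $\delta>0$, take
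$$\bar p_1=\bar p_2=\tfrac12\bigl(1+(N-2)\delta\bigr),\qquad \bar p_3=\dots=\bar p_N=1-\delta. \tag{8}$$
One robot can almost handle locations 1 and 2, but it needs a little help from each of the others. We supply this help in short visits that leave tasks behind.

**Proposition 8.** *For the rates (8), $\sigma^2=\frac12+O(\delta)$ and $\limsup_{\varepsilon\downarrow0}\varepsilon J^*\le\frac34+O(\sqrt\delta)$. The implied constants depend only on $N$.*

*Proof.* The first claim is immediate. For the second, set
$$T=\lceil1/(\sqrt\delta\,\varepsilon)\rceil,\qquad b=\lfloor q_3T\rfloor-1,\qquad L=(N-2)b .$$
For small $\delta$ and $\varepsilon$ we have $b\ge2$ and $L\le T/4$. Also $\varepsilon L\to(N-2)\sqrt\delta$.

Assign a *shuttle* robot to locations 1 and 2, and a *helper* to each other location. Divide time into frames of $T$ slots, and call the last $L$ slots of each frame the *tour*.

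- Outside the tour, the shuttle serves if its queue exceeds $L$, and otherwise switches.
- During the tour, the shuttle stays in place and serves whenever possible.
- During the tour, the helpers take turns of $b$ slots. Each travels to the free location in $\{1,2\}$, serves there whenever possible for $b-2$ slots, and travels back.
- At all other times, a helper serves its own queue or idles there.

Let $U(t)$ be the backlog at the start of slot $t$, either at one helper's location or in the pair $\{1,2\}$. Let $d(t)$ be the periodic service capacity scheduled for this group, $\bar d$ its mean, and $I(t)\le2$ the unused capacity. We count every shuttle slot as capacity, so the shuttle's switches contribute to $I$. Let $s$ be $\bar d$ minus the group's arrival rate, and let $v$ be its arrival variance. Define
$$\tilde U(t)=U(t)+\sum_{t'<t}(d(t')-\bar d)-3L-1 .$$
The sum has absolute value at most $L$. The increment of $\tilde U$ is $I-s$ plus centered arrival noise. For $0<s\le1$, the conditional drift of $\tilde U^2/2$ is therefore at most
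$$-s(U-4L-2)+v/2+(U-2L)I. \tag{9}$$

At a helper's location, $1/T\le s\le2/T$ and $v\le q_3$, and $I>0$ only if $U=0$. By (9), the long-run average backlog is at most $4L+2+q_3T/2$. After multiplication by $\varepsilon$, this has limit $O(\sqrt\delta)$.

For the pair, the capacity per frame is $T+(N-2)(b-2)$, and the arrival rate is $1-\varepsilon+(N-2)q_3$. Hence $(1-4N\sqrt\delta)\varepsilon\le s\le\varepsilon$, and $v\le1/2$.

Let $u$ be the length of the queue in the pair that does not hold the shuttle. Its drift is at most $p_1-(U-2L)I$ outside tours, and at most $p_1$ during tours. So $\tilde U^2/2+u$ has drift at most
$$-s(U-4L-2)+\tfrac14+p_1+UI\,\mathbf 1\{\text{tour}\}. \tag{10}$$

If each of the two locations receives at least $L$ tasks in the frame before the tour, both start the tour with at least $L$ tasks. Then $I=0$ throughout the tour. This arrival event is independent of the state at the start of the frame, and it fails with probability at most $2e^{-cT}$. Since $U$ changes by at most $2T$ within a frame, the last term of (10) has mean at most $Ce^{-cT}(\mathbb EU(t)+T)$.

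Averaging (10) over time shows that $\varepsilon$ times the average backlog of the pair has upper limit at most
$$\frac{1/4+\bar p_1}{1-4N\sqrt\delta}+4(N-2)\sqrt\delta=\tfrac34+O(\sqrt\delta). \qquad∎$$

### B. The price of exhaustive service

**Theorem 9.** *Fix $N\ge2$ and any initial state.*

1. *For every $1\le M<N$ and every $\bar p\in(0,1)^N$ with sum $M$,*
$$\limsup_{\varepsilon\downarrow0}\frac{J^{\rm ex}}{J^*}\le\frac{2N-1}{3}.$$
2. *For $M=N-1$ and every $\eta>0$, there is such a $\bar p$ for which*
$$\liminf_{\varepsilon\downarrow0}\frac{J^{\rm ex}}{J^*}\ge\frac{2N-1}{3}-\eta .$$

*Proof.* Part 1 follows from Propositions 2 and 5. Part 2 is trivial for $N=2$. For $N\ge3$, it follows from Propositions 7 and 8 with $\delta$ small. ∎

**Corollary 9.1.** *For every $M\ge2$ and $\eta>0$, there is a stabilizable instance with $M+1$ locations such that, from the empty state and for all $\beta$ close enough to one,*
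$$V_\beta^{\rm ex}\ge\Bigl(\frac{2M+1}{3}-\eta\Bigr)V_\beta^* .$$

*Proof.* Fix $\delta$ and then $\varepsilon$ small in (8). The lower bound in Proposition 7 was obtained through Lemma 1(a), so it holds for the lower limit in $\beta$. ∎

The limit in part 1 of the theorem cannot simply be dropped.

**Proposition 10.** *For $M=2$ and $N=3$, the ratio $V_\beta^{\rm ex}/V_\beta^*$ is unbounded over initial states, discount factors, and rates $p\in(0,1)^3$ with sum below $2$.*

*Proof.* First take $p=(0,0,1)$, queue lengths $(n,n,0)$, and robots at locations 1 and 2. Under exhaustive service, queue 3 reaches $n$ at time $n$ and never decreases. So $V^{\rm ex}_\beta\ge n\beta^n/(1-\beta)$.

Sending one robot to location 3 at once, and letting the other clear both remaining queues, costs at most $1/(1-\beta)+2n(2n+1)$. The ratio exceeds $n/2$ for $\beta$ near one. At fixed $\beta$, costs are continuous in $p$ uniformly over policies, because queues grow at most linearly. So the ratio also exceeds $n/2$ for $p=(\delta,\delta,1-\delta)$ with $\delta$ small. ∎

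## V. CONCLUSIONS

With $N$ locations, the worst-case long-run price of exhaustive service in heavy traffic is exactly $(2N-1)/3$. Balanced routing meets this guarantee for every fleet size and every fixed rate profile. With $N-1$ robots, no use of idling, memory or learning improves its leading constant while service remains exhaustive. Policy classes for unequal rates should therefore allow robots to leave nonempty queues.

The extremal examples have $N-2$ nearly saturated locations and a load very close to capacity, so they do not conflict with the small gaps reported in [2] at moderate loads. We have not proved an upper bound for ESL, nor determined the price when the rates are equal or when $N$ is much larger than $M$.

## VI. APPENDIX

### A. Proof of Lemma 4

Start balanced routing from any state, and let $\mu_t$ be the law of $\zeta_t$. Put $f_t=\sqrt{\mu_t/\pi}$ and $H_t=-\mathbb E\log f_t(\zeta_t)^2$. The quantity $H_t$ differs from the Shannon entropy of $\zeta_t$ by at most $C$. Define
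$$\mathcal E_t=\sum_{\zeta,\zeta'}\pi(\zeta)P(\zeta,\zeta')\bigl(f_t(\zeta)-f_{t+1}(\zeta')\bigr)^2,\qquad D_t=\sum_{k,y,S}\bigl(f_t(y+e_k,S)-f_t(y,S)\bigr)^2 .$$

**(A) Entropy production.** Let $G$ be an event that does not involve $y_k$. Telescope $f_t^2$ in that coordinate and apply Cauchy–Schwarz. This gives
$$\sum_{(y_{-k},S)\in G}\max_{y_k}\mu_t(y,S)\le C\sqrt{\mu_t(G)D_t}. \tag{11}$$
In particular, $\mu_t(\min_ky_k\le1)\le C\sqrt{D_t}$.

Both $(y,S)$ and $(y+e_k,S)$ lead to $(y+\mathbf 1-\mathbf 1_S,S)$ with probability at least $c$. Hence $D_t\le C\mathcal E_t$.

The inequality $\log u\le u-1$ gives
$$H_{t+1}-H_t\ge2-2\sum_{\zeta,\zeta'}\pi(\zeta)P(\zeta,\zeta')f_t(\zeta)f_{t+1}(\zeta').$$
Expanding $\mathcal E_t$ and using (4) now gives $\mathcal E_t\le H_{t+1}-H_t+C\varepsilon\sqrt{\mathcal E_t}$. Therefore, with $\hat H_t=H_t+C\varepsilon^2t$ for a suitable $C$,
$$cD_t\le\mathcal E_t\le2(\hat H_{t+1}-\hat H_t). \tag{12}$$
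The same computation applies in a regime. There the entropy is constant, and it is finite because $\mathbb EY<\infty$. This proves (5).

**(B) Entropy growth.** The entropy of $\zeta_t$ is at least the sum over $k$ of the conditional entropies of $y_k$ given $(y_{-k},S)$. By Jensen's inequality and (11), each of these is at least $-\log(C\sqrt{D_t})$. Thus $D_t\ge ce^{-2\hat H_t/N}$. By (12), $e^{2\hat H_t/N}$ increases by at least $c$ per step, so
$$\hat H_t\ge\tfrac N2\log(t+1)-C .$$

Let $T=\lceil\varepsilon^{-2}\rceil$ and $W=\sum_{t<T}R_t$, and put
$$w=\mathbb EW/\sqrt T,\qquad \ell=2+\min(Y_0,T)/\sqrt T .$$
Each coordinate at time $T$ has at most $2T+1$ possible values and mean at most $Y_0+\mathbb EW$. Hence $\hat H_T\le N\log((\ell+w)\sqrt T)+C$. By (12),
$$\sum_{s\le t<T}D_t\le C\log(\ell+w)+C\log\frac T{s+1}.$$
Take $s=0$, and separately multiply by $(s+1)^{-1/2}$ and sum over $s$. This yields
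$$\sum_{t<T}D_t\le C\log T,\qquad \sum_{t<T}\sqrt{t+1}\,D_t\le C\sqrt T\log(\ell+w). \tag{13}$$

**(C) Some unattended queue is usually long.** Put $r=\lceil\sqrt{\ell T}\rceil$. Call a time *low* if all unoccupied queues have length at most $r$. We claim that the expected number of low times before $T$ is at most $CT\ell^{-\kappa}$, for a constant $\kappa\in(0,1/2]$. We may assume that $\ell$ is large.

By Doob's inequality, outside an event of probability $C/\ell$, the cumulative arrivals at each location $k$ stay within $r$ of $\bar p_kt$ up to time $T$. Assume this holds. By (1), $Y$ falls by at most $2Nr$ over any interval. So the longest queue always exceeds $\ell\sqrt T/(2N)$.

Fix an integer $n$ with $(n-3)\min_k\bar q_k>6N+2$. Consider $n$ consecutive blocks of length $L$, where $r\le L\le\ell\sqrt T/(2N(n+4))$. We show that one of them contains no low time.

Suppose that an unoccupied queue exceeds $3L$ at some time after the first two blocks. It was then unoccupied and longer than $L$ throughout the preceding $2L$ steps, which include a whole block.

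Otherwise, every $(y_k-4L)^+$ is nonincreasing over the last $n-2$ blocks. The queue that is longest at their start stays above $4L$, so it is served throughout. Then $Y$ falls by at least $(n-3)L\min_k\bar q_k-2r-4NL>2Nr$, a contradiction.

By induction, an interval of length $n^jr$ contains at most $(n-1)^jr$ low times, provided $L=n^{j-1}r$ is admissible. The largest such $j$ has $n^j\ge c\sqrt\ell$ and $n^jr\le T$. Covering $[0,T)$ by such intervals proves the claim.

**(D) Lost slots.** Let $u_t$ be the probability that time $t$ is low or $\min_ky_k(t)\le1$. By (11), (13) and $\ell\le2+\sqrt T$,
$$\sum_{t<T}u_t\le CT\ell^{-\kappa}+C\sqrt{T\log T}\le CT\ell^{-\kappa}.$$
Since $u_t\le1$, it follows that $\sum_{t<T}u_t/\sqrt{t+1}\le C\sqrt{T\ell^{-\kappa}}$.

Suppose that a slot is lost at $i$, the time is not low, and all other coordinates exceed one. With probability at least $c$, the robot then moves to a queue longer than $r$. Locations are vacated empty, so there are at most $N(1+T/r)$ such moves. These lost slots therefore have expected number at most $C(1+T/r)$.

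Any other slot lost at $i$ requires $y_i=0$, together with an event that does not involve $y_i$ and has probability at most $u_t$. By (11), this has probability at most $C\sqrt{u_tD_t}$. Cauchy–Schwarz and (13) give
$$w\le C\ell^{-1/2}+C\ell^{-\kappa/4}\sqrt{\log(\ell+w)},\qquad\text{and hence}\qquad w\le C\ell^{-\kappa/5}.$$

**(E) Moments.** We have shown that $\mathbb EW\le C\sqrt T$ from every state. Expanding $W^3$ and using the Markov property gives $\mathbb EW^3\le CT^{3/2}$. By (1), $\mathbb E|Y_T-Y_0|^3\le C\varepsilon^{-3}$.

If $\varepsilon$ is small and $\varepsilon Y_0$ exceeds a large constant, then $w\le1/2$. In that case $\mathbb E[Y_T-Y_0]\le-1/(2\varepsilon)$. Consequently, from every state,
$$\mathbb E[Y_T^3-Y_0^3]\le-Y_0^2/\varepsilon+C\varepsilon^{-3}.$$
Summing over successive windows bounds the long-run average of $\mathbb EY_t^2$ at multiples of $T$ by $C\varepsilon^{-2}$. The moment bound on $W$ extends this to all times.

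The time-averaged laws are therefore tight, and $Y$ is uniformly integrable under them. A limit along a sequence attaining the upper average of $\mathbb EY_t$ is the required regime. ∎

### B. Proof of Lemma 6

Let $M=N-1$. Let $\Lambda_r$ be the set of states with at least one coordinate at most $r$, and $\Gamma_r$ the set with at least two. We first control $\Gamma_r$.

**Lemma 11.** *Along any sequence of exhaustive regimes with $\varepsilon\downarrow0$, and for every fixed $r$,*
$$\limsup\mathbb P(\Gamma_r)/\varepsilon\le C,\qquad \mathbb P(\zeta\in\Gamma_r,\ \text{the hole moves})=o(\varepsilon).$$
*The constant $C$ does not depend on $r$.*

*Proof.* Allow queue lengths in $\mathbb N_0\cup\{\infty\}$, with at least one coordinate finite. This space is countable and locally compact. The sets $\{y_k\le r\}$ are compact and open, and they have probability $O(\varepsilon)$ by Lemma 1(c).

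Along a subsequence, $\varepsilon^{-1}$ times the law of $(\zeta,a,\zeta')$ therefore converges vaguely. The limit defines an exhaustive Markov rule at rates $\bar p$, under which infinite coordinates stay infinite. It also defines an invariant measure $\lambda$ for this rule, with total rate of lost slots at most one.

Fix a set $A$ of at least two locations. Let $E_A$ consist of the states whose finite coordinates are exactly those in $A$. Let $E_A^+\subseteq E_A$ consist of those whose hole is in $A$. The chain cannot leave $E_A^+$. On this set, the increment of $U=\sum_{k\in A}y_k$ is $R$ plus a bounded arrival term of mean $1-\sum_{k\in A}\bar q_k\ge0$.

Suppose that $\lambda(E_A^+)>0$. We claim that for some $c_0>0$ and all large $s$,
$$\lambda(E_A^+,\ |U-s|\le N)\ge c_0. \tag{14}$$
If there is positive flow into $E_A^+$ from outside, (14) follows from flow balance for the finite set $E_A^+\cap\{U\le s\}$. Otherwise the restriction of $\lambda$ to $E_A^+$ is invariant. Testing it with $(s-U)^+$ shows that $N$ times the left side of (14) is at least the rate of lost slots on $E_A^+\cap\{U\le s-N\}$. This rate increases with $s$. It is eventually positive, because some finite queue is occupied and can empty. This proves (14).

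Start in $E_A^+$ with $s\le U\le2s$, and fix an integer $n\ge3/\min_k\bar q_k$. Until a slot is lost, an occupied finite queue $k$ drains at rate $\bar q_k$. Also, $U$ increases by at most one per step and dominates a random walk with nonnegative drift. So for large $s$, with probability at least $1/2$, a slot is lost within $ns$ steps at a state with $s/2\le U\le(n+2)s$.

By invariance and (14), the rate of lost slots in this range of $U$ is at least
$$\frac{\lambda(E_A^+,\ s\le U\le2s)}{2ns}\ge c_1>0,$$
where $c_1$ does not depend on $s$. There are infinitely many disjoint such ranges, whereas the total rate is at most one. Hence $\lambda(E_A^+)=0$.

A move of the hole from $E_A$ would enter $E_A^+$, so such moves have rate zero. All finite queues in $E_A$ are thus permanently occupied, and $U$ cannot increase. Flow balance for $E_A\cap\{U\le s\}$ then forces $U=0$ almost everywhere on $E_A$. At such states a slot is lost with probability at least $c$, so $\lambda(E_A)\le C$.

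Both assertions follow, because $\Gamma_r$ is compact, open, and contained in the union of the sets $E_A$. ∎

We now prove Lemma 6. Let $Q$ be the kernel of the given regime, and let $P$ be that of balanced routing. Fix $m\ge2$, and take $\varepsilon$ small depending on $m$. The constants $C$ below do not depend on $m$.

**(A) Arrival noise hides idling.** We claim that, in total variation norm,
$$\mathbb E\|Q^m(\zeta_0,\cdot)-P^m(\zeta_0,\cdot)\|\le C\varepsilon\sqrt m. \tag{15}$$
The two laws agree outside $\Lambda_m$, and $\Gamma_{4m}$ contributes at most $C\varepsilon$ by Lemma 11. From any other state, only one coordinate $i$ can reach zero within $m$ steps. Write
$$Q^m-P^m=\sum_{t<m}Q^t(Q-P)P^{m-1-t}.$$
The two rules differ only if the robot at $i$ finds no task and idles under $Q$. At each time this has probability at most $\varepsilon$. The resulting states have the same $y$, with $y_i=0$, but their holes are $h$ and $i$.

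Run $P$ from both states for $s=m-1-t$ steps. In the first chain, the hole moves to $i$ after a geometric time $\tau$ of mean $1/q_i$. Given $\tau\le s/2$, the chains then have the same hole and differ by at most $2\tau$ in each coordinate. Their remaining increments are independent shifted binomials with at least $s/2$ trials.

A unit shift changes such a binomial by $O(s^{-1/2})$ in total variation. So the final laws differ by at most $C(s+1)^{-1/2}$. Summing over $t$ proves (15).

Define the unnormalized kernel
$$\hat P(\zeta,\zeta')=P^m(\zeta,\zeta')+m^{-N-1}\mathbf 1\{\zeta\in\Lambda_m,\ \|y-y'\|_\infty\le m\}.$$
Then $Q^m\le m^{N+1}\hat P$. For $u\ge1$ we have $u\log u\le(u-1)(1+\log u)$, so (15) implies
$$\mathbb E\log\frac{Q^m(\zeta_0,\zeta_m)}{\hat P(\zeta_0,\zeta_m)}\le C\varepsilon\sqrt m\log m. \tag{16}$$

**(B) Reversing time.** For bounded $\Phi(\zeta,\zeta')$, put
$$Z(\zeta')=\sum_\zeta\frac{\pi(\zeta)}{\pi(\zeta')}\hat P(\zeta,\zeta')e^{\Phi(\zeta,\zeta')}.$$
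Let $\mu$ be the stationary law of the regime. Jensen's inequality gives
$$\mathbb E\log\frac{\mu(\zeta_m)\,\pi(\zeta_0)\,\hat P(\zeta_0,\zeta_m)\,e^{\Phi(\zeta_0,\zeta_m)}}{\mu(\zeta_0)\,\pi(\zeta_m)\,Q^m(\zeta_0,\zeta_m)\,Z(\zeta_m)}\le0 .$$
The terms in $\mu$ and $\pi$ cancel, by stationarity and finiteness of the entropy. With (16), we obtain
$$\mathbb E\Phi(\zeta_0,\zeta_m)\le C\varepsilon\sqrt m\log m+\mathbb E\log Z(\zeta_m). \tag{17}$$

Fix $i$, a Lipschitz function $g$ with $|g|\le1$, and a number $\theta\in[-1,1]$. Fix also numbers $\psi_h\in[-1,1]$ with $\psi_i=0$ and $\sum_h\bar q_h\psi_h=0$. Choose
$$\Phi(\zeta,\zeta')=\theta\,\psi_h\,g(\varepsilon y')\,\mathbf 1\{h'=i,\ y'_i\le m,\ y'_k>3m\text{ for }k\ne i\}.$$

For $\zeta'$ in this event, $\sum_yP^m((y,h),\zeta')$ is the same for all $h\ne i$. Indeed, only coordinate $i$ can trigger a move, and every arrival sequence determines exactly one starting value for each other coordinate. Hence $\sum_\zeta\pi(\zeta)P^m(\zeta,\zeta')\Phi(\zeta,\zeta')=0$.

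Using $e^\Phi\le1+\Phi+\theta^2$ and (4), we get $Z\le(1+\theta^2)(1+C\varepsilon)^m+C/m$ on $\Lambda_{2m}$. Outside $\Lambda_{2m}$ we have $Z=1$. Since $\mathbb P(\Lambda_{2m})\le Cm\varepsilon$ by Lemma 1(c), inequality (17) yields
$$\limsup_{\varepsilon\downarrow0}\frac{\mathbb E\Phi}{m\varepsilon}\le C\Bigl(\theta^2+\frac{\log m}{\sqrt m}\Bigr). \tag{18}$$

**(C) Identifying the limit.** If $\zeta_0\notin\Gamma_{4m}$, the hole moves at most once in $m$ steps. Then $\Phi(\zeta_0,\zeta_m)$ equals
$$\theta\sum_{t<m}\psi_{h_t}\,g(\varepsilon y(t))\,\mathbf 1\{h_{t+1}=i\},$$
up to an error $O(m\varepsilon)$ that arises only when a move occurs. By Lemma 11, the event $\zeta_0\in\Gamma_{4m}$ contributes at most $C\varepsilon$ to $\mathbb E|\Phi|$. It contributes $o(\varepsilon)$ to the mean of the displayed sum, because the chain then stays in $\Gamma_{5m}$.

Stationarity and (18) now give
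$$\theta\sum_{h\ne i}\psi_h\int g\,d\nu_{hi}\le C\Bigl(\theta^2+\frac{\log m}{\sqrt m}\Bigr).$$
Let $m\to\infty$, and then let $\theta\to0$ from both sides. The sum must vanish. Since $g$ and $\psi$ were arbitrary, $\nu_{hi}/\bar q_h$ does not depend on $h\ne i$. ∎
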